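# THE VOLUME OF THE NEARLY OPTIMAL SOLUTIONS OF A TRUNCATED QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

Take a quadratic program and its truncations

$$(1)\qquad \begin{cases} V \triangleq \inf: \ \ \mathcal Q(x)\triangleq x\cdot Qx+x\cdot q\\ \text{s/t:}\quad x\in P\triangleq\{x: Ax\le a,\ x\ge 0\}\end{cases}$$

$$(2,k)\qquad \begin{cases} V_k \triangleq \min: \ \ \mathcal Q(x)\\ \text{s/t:}\quad x\in P_k\triangleq\{x\in P: ex\le k\}\end{cases}$$

Here $Q$ is symmetric of order $n$, $A$ has $m$ rows, and $e=(1,\dots,1)$. The polyhedron $P$ is required to have an interior point. The objective need be neither convex nor bounded below.

Eaves [1] decided whether $V$ is finite by constructing a ray $S^*+kT^*$ that solves $(2,k)$ for all large $k$, so that eventually

$$V_k=C_1k^2+C_2k+C_3 .$$

One ray is enough for that purpose. We ask what is determined by the set of all rays that do nearly as well. The answer is the order of growth of a volume.

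For $s>0$ let $W_k(s)$ be the volume of $\{x\in P_k:\mathcal Q(x)<V_k+s\}$. Let $R(s)$ consist of the pairs $(S,T)$ in $\mathbb R^{2n}$ such that $S+kT$ lies in this set for all large $k$. Theorem 1 states that, for fixed $s$ and $k\to\infty$,

$$(3)\qquad W_k(s)\sim c\,k^{\gamma}(\log k)^{\mu},\qquad \gamma=\dim R(s)-n,\qquad c>0 .$$

The integer $\mu$ is the length of a longest chain, in an order defined below, among the pieces of $R(s)$ of top dimension. The pairs that occur are exactly the integer pairs with $\mu\ge0$ and $|\gamma|+2\mu\le n$, and a finite procedure computes them.

Theorem 2 draws a geometric conclusion. A set cut from an $n$-dimensional polyhedron by one strict quadratic inequality has finite volume if and only if its half-lines, counted as pairs $(S,T)$ with $T\ne0$, form a set of dimension less than $n$. A similar test decides whether $\exp(-\mathcal Q)$ is integrable over the polyhedron. For rational data both questions are coNP-complete (Theorem 3).

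That some law of the form (3) holds, with an unspecified rational exponent, follows from Comte, Lion and Rolin [2]. For Laplace integrals such exponents are usually found from a resolution of singularities or, under a nondegeneracy condition, from a Newton polyhedron [3]. Explicit answers are known for nondegenerate manifolds of minima (Hwang [4]) and for hyperplane arrangements (Kosta and Windisch [5]).

On the question of finiteness, Yu, Drton and Shojaie [6] use strict copositivity as a sufficient condition for integrability on the orthant. Sturmfels and Telek [7] likewise obtain convergent Feynman integrals in the interior of a copositive cone. Levine, Richards and Su [8] treat the parameter space of normal laws truncated to an orthant, where the quadratic is convex. Kozhasov and Lasserre [9] study finiteness of volume for nonnegative forms on the whole space. We know of no earlier explicit formula for the exponents, and no explicit necessary and sufficient condition for finiteness, covering all quadratics on polyhedra.

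All sets whose dimension we take are semialgebraic, and the empty set has dimension $-1$. We let $k$ be real. In [1] it is an integer, but the set of $k$ for which $S^*+kT^*$ is optimal is semialgebraic, and so contains all large reals.

Write the constraints of $(2,k)$ as $Mx\le p+kr$, and put

$$h(x,k)=\mathcal Q(x)-C_1k^2-C_2k-C_3 .$$

Lemmas 1 to 4 and parts a) and b) of Theorem 1 use only the following facts.

$$(4)\qquad\begin{cases} h \text{ is a polynomial of degree at most two in } (x,k).\\ \text{For large } k,\ P_k=\{x:Mx\le p+kr\} \text{ is bounded and has an interior point.}\\ \text{For large } k,\ h(\cdot,k) \text{ has minimum } 0 \text{ on } P_k, \text{ attained at } S^*+kT^*.\end{cases}$$

Let $B$ be the symmetric bilinear form on the space of triples $z=(x,k,t)$ for which $B(z,z)=h(x,k)$ when $t=1$. With $\hat T=(T,1,0)$ and $\check S=(S,0,1)$ we have

$$(5)\qquad h(S+kT,k)=k^2B(\hat T,\hat T)+2kB(\check S,\hat T)+h(S,0).$$

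For $(2,k)$ the three coefficients are $T\cdot QT-C_1$, $\ 2S\cdot QT+T\cdot q-C_2$, and $\mathcal Q(S)-C_3$.

Let $\Delta$ be the polytope $\{T:MT\le r\}$. The letters $\sigma,\tau$ denote relatively open faces of $\Delta$. Let $P_\sigma$ be the set of $S$ satisfying those rows of $MS\le p$ whose counterparts in $MT\le r$ are tight on $\sigma$. It is nonempty, since it contains $x-kT$ for $x\in P_k$ and $T\in\sigma$.

The ray $S+kT$ is eventually in $P_k$ exactly when $T\in\sigma$ and $S\in P_\sigma$ for some $\sigma$. The coefficients in (5) are then lexicographically nonnegative. Such a ray belongs to $R(s)$ exactly when the first two vanish and the third is less than $s$. Accordingly put

$$D_\sigma=\{T\in\sigma:B(\hat T,\hat T)=0\},\qquad F_\sigma=\{S\in P_\sigma:B(\check S,\hat T)=0\}\quad (T\in D_\sigma).$$

<u>Lemma 1</u>: If $D_\sigma$ is nonempty, it is the intersection of $\sigma$ with an affine subspace, and $F_\sigma$ does not depend on the choice of $T$ in $D_\sigma$.

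<u>Proof</u>: The quadratic $B(\hat T,\hat T)$ has a local minimum of value zero on the affine hull of $\sigma$. It is therefore convex on that hull, and its zeros there form an affine subspace. For $S\in P_\sigma$, the function $T\mapsto B(\check S,\hat T)$ is affine and nonnegative on the relatively open convex set $D_\sigma$. So it vanishes everywhere or nowhere on $D_\sigma$. $\boxtimes$

Let $\Sigma$ be the set of faces for which $D_\sigma$ and $F_\sigma$ are nonempty. For these faces, and for $0<s\le\infty$, define

$$d_\sigma=\dim D_\sigma+\dim F_\sigma,\qquad s_\sigma=\inf_{S\in F_\sigma}h(S,0),\qquad \Sigma(s)=\{\sigma\in\Sigma:s_\sigma<s\}.$$

The face containing $T^*$ has $s_\sigma=0$, so $\Sigma(s)$ is never empty. Let $R(\infty)$ be the union of all the $R(s)$. Lemma 1 gives

$$(6)\qquad R(s)=\bigcup_{\sigma\in\Sigma(s)}\{S\in F_\sigma:h(S,0)<s\}\times D_\sigma ,$$

and the piece indexed by $\sigma$ has dimension $d_\sigma$.

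Write $\sigma\prec\tau$ if $\sigma\ne\tau$ and $D_\sigma\subset\operatorname{cl}D_\tau$. In that case $D_\sigma$ lies in the relative boundary of $D_\tau$ and has smaller dimension. Define

$$\gamma(s)=\max_{\sigma\in\Sigma(s)}d_\sigma-n=\dim R(s)-n .$$

Let $\mu(s)$ be the largest $\mu$ for which $\Sigma(s)$ contains a chain

$$(7)\qquad \sigma_0\prec\sigma_1\prec\dots\prec\sigma_\mu,\qquad d_{\sigma_0}=\dots=d_{\sigma_\mu}=n+\gamma(s).$$

To connect these numbers with volumes we work in the cone

$$K=\{(x,k,t): Mx\le tp+kr,\ \ k\ge\bar kt,\ \ t\ge0\}.$$

Its elements of the form $(x,\bar k,1)$ will be called *anchors*, and its elements $\hat T$, $T\in\Delta$, *directions*. The first step below is an elementary variant of the simplicial partitions with which Bundfuss and Dür [10] test copositivity, and no novelty is claimed for it.

<u>Lemma 2</u>: For a suitable $\bar k$, the cone $K$ is a finite union of simplicial cones of dimension $n+2$ with disjoint interiors. Each is generated by anchors and directions, and $B(z,z')\ge0$ whenever $z$ and $z'$ lie in the same one.

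<u>Proof</u>: Begin with a value of $\bar k$ from which (4) holds. Since $Mx\le0$ forces $x=0$, the cone $K$ is pointed. It has dimension $n+2$ and is the closure of its part with $t>0$. Hence $B(z,z)\ge0$ on $K$.

We first partition any polyhedral cone $K'\subset K$ into simplicial cones with the sign property, by induction on its dimension. Let $g$ minimize $B(z,z)$ over a compact convex base of $K'$. The first order condition gives $B(g,z)\ge B(g,g)\ge0$ for all $z$ in the base. Partition each facet of $K'$ that does not contain $g$, and adjoin $g$ as a generator to every piece. This partitions $K'$ as required.

Apply this to $K$. Generators with $t=0$ have $k>0$ and may be scaled to directions. Now raise $\bar k$ above the ratio $k/t$ of every generator with $t>0$, and intersect each piece with the new half-space $k\ge\bar kt$. An extreme ray of the intersection is either an old one, and so is spanned by a direction, or lies in the hyperplane $k=\bar kt$, and so is spanned by an anchor. Discard the intersections of lower dimension, and triangulate the others without new rays. $\boxtimes$

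Fix this $\bar k$. For $T\in D_\sigma$ put $G_\sigma=\{z\in K:B(z,\hat T)=0\}$. Let $E_\sigma$ be the cone generated by the directions $\hat T$ with $T\in\operatorname{cl}D_\sigma$. Its dimension is $\dim D_\sigma+1$.

<u>Lemma 3</u>: Let $D_\sigma$ be nonempty.

a) $G_\sigma$ is a face of $K$ independent of $T$, and $B$ vanishes on $G_\sigma\times E_\sigma$. Also $E_\sigma\subset G_\sigma$, and $\sigma\prec\tau$ implies $E_\sigma\subset E_\tau\subset G_\tau\subset G_\sigma$.

b) $\sigma\in\Sigma(s)$ if and only if $G_\sigma$ contains an anchor $g$ with $B(g,g)<s$. In that case $\dim G_\sigma=\dim F_\sigma+2$.

<u>Proof</u>: Since $\hat T$ minimizes $B(z,z)$ on $K$, we have $B(\cdot,\hat T)\ge0$ on $K$. So $G_\sigma$ is a face, and it is independent of $T$ by the argument of Lemma 1. It therefore contains every $\hat T$ with $T\in D_\sigma$. The rest of a) follows by taking closures.

Fix $T\in D_\sigma$. An element $z=(x,k,1)$ of $K$ equals $\check S+k\hat T$ with $S=x-kT\in P_\sigma$. It lies in $G_\sigma$ exactly when $S\in F_\sigma$, and then $B(z,z)=h(S,0)$. Conversely, each $S\in F_\sigma$ arises in this way for all large $k$.

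Thus $\sigma\in\Sigma(s)$ exactly when $G_\sigma$ has an element $z$ with $t=1$ and $B(z,z)<s$. The section $t=1$ of $G_\sigma$ then has dimension $\dim F_\sigma+1$, which gives the dimension of $G_\sigma$. By Lemma 2, such a $z$ is a sum $g+z'$ within one simplicial cone, where $g$ is an anchor. Then $g\in G_\sigma$ because $G_\sigma$ is a face, and $B(g,g)\le B(z,z)$. $\boxtimes$

Next we find the volume within one simplicial cone. Let $b$ be a symmetric matrix of order $n+2$ with nonnegative entries, and split its indices into two nonempty sets $U$ and $Y$. Put

$$\Omega_\kappa=\Big\{z\ge0:\ \sum_{v\in U}z_v=1,\ \ \sum_{v\in Y}z_v=\kappa\Big\}.$$

Let $w_\kappa(s)$ be the $n$-dimensional volume of $\{z\in\Omega_\kappa:z\cdot bz<s\}$. For $I\subset Y$ let

$$N(I)=\{v:b_{iv}>0\text{ for some }i\in I\},\qquad \delta(I)=|I|-|N(I)|-1 .$$

Call $I$ *admissible* if it is nonempty, it is disjoint from $N(I)$, and some $\lambda\in\Omega_0$ vanishing on $N(I)$ has $\lambda\cdot b\lambda<s$. An admissible set has $\delta(I)\ge-n$, and its nonempty subsets are admissible.

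Let $\delta$ be the maximum of $\delta(I)$ over admissible sets. Let $\nu+1$ be the largest number of sets in a strictly increasing chain of maximizers. If no set is admissible, put $(\delta,\nu)=(-n,0)$.

The difference $|I|-|N(I)|$ is familiar from the critical independent sets of graph theory [11]. Splitting an integral according to the order of its variables is the device of Hepp [12].

<u>Lemma 4</u>: Fix $0<s<\infty$. If some set is admissible, then $w_\kappa(s)\sim c\,\kappa^\delta(\log\kappa)^\nu$ with $c>0$. Otherwise $w_\kappa(s)=0$ for large $\kappa$. Moreover, there is a $c'$ independent of $s$ such that

$$(8)\qquad w_\kappa(s)\le c's^{2n}\kappa^\delta(\log\kappa)^\nu\qquad(s\ge1,\ \kappa\ge3).$$

<u>Proof</u>: Let $\eta\in(0,1]$ be a lower bound for the positive entries of $b$, and let $\bar b$ be the largest entry. Put $\rho=(1+s+\bar b)/\eta$, and assume $\kappa>(n+2)\rho$.

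Take $z\in\Omega_\kappa$ with $z\cdot bz<s$. We claim that the nonempty set $I=\{i\in Y:z_i>\rho\}$ is admissible. It misses $N(I)$ because $\eta\rho^2>s$. Let $z'$ agree with $z$ on $U\setminus N(I)$ and vanish elsewhere, and let $\zeta$ be the sum of the $z_v$ over $U\cap N(I)$. Then

$$z'\cdot bz'+2\eta\rho\,\zeta\le z\cdot bz<s .$$

Hence $\zeta<1$, so $U\setminus N(I)$ is nonempty. Add $\zeta$ to one coordinate of $z'$ in that set. The result is a $\lambda\in\Omega_0$ with $\lambda\cdot b\lambda\le z'\cdot bz'+2\bar b\zeta<s$, and the claim follows.

Up to null sets, the region to be measured thus splits into parts, one for each admissible $I$ and each ordering $i_0,\dots,i_j$ of $I$. On such a part

$$z_{i_0}\ge\dots\ge z_{i_j}\ge\rho,\qquad z_v\le\rho\quad(v\in Y\setminus I).$$

Fix a part. Choose a $\lambda$ showing that $I$ is admissible, and an index $u$ with $\lambda_u>0$. Put $I_l=\{i_0,\dots,i_l\}$ and $\delta_l=\delta(I_l)$.

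Eliminate $z_u$ and $z_{i_0}$ by the two equations of $\Omega_\kappa$. Set $y_0=\kappa$, $\ y_l=z_{i_l}$ for $1\le l\le j$, and $y_{j+1}=\rho$. Put $\theta_l=\log(y_l/y_{l+1})$, so that

$$\theta\ge0,\qquad\theta_0+\dots+\theta_j=L\triangleq\log(\kappa/\rho).$$

For $v\in N(I)$ let $l(v)$ be the least $l$ with $v\in N(I_l)$, and put $\xi_v=z_vy_{l(v)}$. For the other $v$ outside $I\cup\{u\}$ put $\xi_v=z_v$. Since $z_{i_l}\ge y_l/(n+2)$ and $z\cdot bz<s$, the vector $\xi$ lies in the cube $[0,(n+2)\rho]^{n-j}$.

The Jacobian of this substitution is $\prod_{l=1}^jy_l\big/\prod_{v\in N(I)}y_{l(v)}$. So, up to a factor depending only on $|U|$ and $|Y|$, the part has volume

$$(9)\qquad \rho^{\delta_j}\int\exp\Big(\sum_{l=0}^j\delta_l\theta_l\Big)\,\psi\ d\theta_1\cdots d\theta_j .$$

Here $\psi$ is the volume of the set of $\xi$ in the cube that satisfy

$$(10)\qquad s-z\cdot bz>0,\qquad z_u\ge0,\qquad \rho-z_v\ge0\ \ (v\in Y\setminus I),\qquad (z_{i_0}-y_1)/y_0\ge0 .$$

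An integral over no variables means evaluation.

Put $\varepsilon_l=\exp(-\theta_l)$. The left sides in (10) are polynomials in $(\varepsilon,\xi)$ whose coefficients do not involve $\kappa$. Indeed, $1/y_l$ and the ratios $y_{l'}/y_l$ with $l'\ge l$ are constant multiples of monomials in $\varepsilon$. Hence the $z_v$ with $v\notin I$ and the ratios $z_{i_l}/y_l$ are polynomials. Finally, $z_{i_l}$ enters $z\cdot bz$ only through products $z_{i_l}z_v$ with $v\in N(I)$ and $l(v)\le l$. We may therefore regard $\psi$ as a bounded function of $\varepsilon\in[0,1]^{j+1}$.

At the point $\xi_v=\lambda_v$, every inequality in (10) except the last holds strictly, whatever $\varepsilon$ may be. At that point the last left side is a polynomial $\chi(\varepsilon)$ with $\chi(0)=1$. If $\chi(\varepsilon)\ne0$, none of the left sides vanishes identically in $\xi$. Their zero sets are then null, and $\psi$ is continuous at $\varepsilon$. If $\chi(\varepsilon)>0$, then $\psi(\varepsilon)>0$.

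Let $\delta^*=\max_l\delta_l$. Call $l$ *leading* if $\delta_l=\delta^*$, and let there be $\nu^*+1$ leading indices. The exponential in (9) equals

$$\exp(\delta^*L)\,\exp\Big(-\sum_l(\delta^*-\delta_l)\theta_l\Big).$$

The second factor involves only the nonleading $\theta_l$ and is integrable in them.

Hold the nonleading $\theta_l$ fixed. The leading ones range over a simplex whose volume is at most $L^{\nu^*}/\nu^*!$ and is asymptotic to that number. On all but a vanishing fraction of this simplex they all exceed $\sqrt L$. Let $\varepsilon^\circ$ be $\varepsilon$ with its leading coordinates replaced by zero. Then $\chi(\varepsilon^\circ)\ne0$ for almost every choice of the nonleading $\theta_l$. By dominated convergence, the integral in (9) divided by $\exp(\delta^*L)L^{\nu^*}$ tends to

$$\frac1{\nu^*!}\int\exp\Big(-\sum_l(\delta^*-\delta_l)\theta_l\Big)\,\psi(\varepsilon^\circ),$$

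taken over the nonleading $\theta_l\ge0$. This limit is positive, because $\chi(\varepsilon^\circ)>0$ when those variables are large.

Each part is therefore asymptotic to a positive multiple of $\kappa^{\delta^*}(\log\kappa)^{\nu^*}$. Every chain of admissible sets appears among the $I_l$ of some part. Summing over the parts proves the first two assertions.

For (8), note that $\rho=O(s)$ when $s\ge1$, that $\psi\le((n+2)\rho)^n$, and that $\rho^{\delta_j-\delta^*}\le1$. So (9) is $O(s^n\kappa^{\delta^*}(\log\kappa)^{\nu^*})$ uniformly in $s$. In the remaining range $3\le\kappa\le(n+2)\rho$, the whole of $\Omega_\kappa$ has volume $O(\kappa^n)=O(s^{2n}\kappa^{-n})$. $\boxtimes$

<u>Theorem 1</u>: Let $P$ have an interior point, and let $k\to\infty$.

a) For each finite $s>0$ there is a $c(s)>0$ with $W_k(s)\sim c(s)\,k^{\gamma(s)}(\log k)^{\mu(s)}$.

b) There is a $c>0$ with
$$\int_{P_k}\exp(V_k-\mathcal Q(x))\,dx\sim c\,k^{\gamma(\infty)}(\log k)^{\mu(\infty)}.$$

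c) Always $|\gamma(s)|+2\mu(s)\le n$. Every integer pair $(\gamma,\mu)$ with $\mu\ge0$ and $|\gamma|+2\mu\le n$ occurs for a quadratic form on the orthant of $\mathbb R^n$.

<u>Proof</u>: Let $g_1,\dots,g_{n+2}$ be a basis consisting of anchors, indexed by $U$, and directions, indexed by $Y$. The map $z\mapsto\sum z_vg_v$ sends $\Omega_{k-\bar k}$ into $P_k\times\{(k,1)\}$ and multiplies volume by a constant independent of $k$. So $W_k(s)$ is a positive linear combination of functions $w_{k-\bar k}(s)$, one for each cone of Lemma 2, with $b_{vv'}=B(g_v,g_{v'})$. By Lemma 4 it remains, for a), to identify the lexicographically largest pair of exponents. Write $\gamma,\mu$ for $\gamma(s),\mu(s)$.

For the upper bound, let $I$ be admissible in one of these cones. The directions $g_i$, $i\in I$, correspond to the vertices of a simplex in $\Delta$. Its relative interior lies in a single face $\sigma$, and hence in $D_\sigma$. The cone $G_\sigma$ contains every $g_v$ with $v\notin N(I)$, and so contains the anchor $\sum\lambda_vg_v$. Lemma 3 gives

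$$\sigma\in\Sigma(s),\qquad\dim D_\sigma\ge|I|-1,\qquad\dim F_\sigma\ge n-|N(I)| .$$

Therefore $\delta(I)\le d_\sigma-n\le\gamma$. If $\delta(I)=\gamma$, then $d_\sigma=n+\gamma$ and the simplex spans the affine hull of $D_\sigma$.

Suppose that admissible sets $I\subsetneq I'$ both attain $\gamma$, and let $\sigma,\tau$ be their faces. Then $\operatorname{aff}D_\sigma\subsetneq\operatorname{aff}D_\tau$. Also $\sigma$ meets $\operatorname{cl}\tau$ and so lies in it. By Lemma 1,

$$D_\sigma\subset\operatorname{cl}\tau\cap\operatorname{aff}D_\tau=\operatorname{cl}D_\tau ,$$

so $\sigma\prec\tau$. Hence in every cone $(\delta,\nu)$ is lexicographically at most $(\gamma,\mu)$.

For the lower bound, take a chain (7). Lemma 3 gives

$$E_{\sigma_0}\subset\dots\subset E_{\sigma_\mu}\subset G_{\sigma_\mu}\subset\dots\subset G_{\sigma_0}\subset K .$$

Each of these cones is generated by the anchors and directions it contains. Build a basis $g_1,\dots,g_{n+2}$ from such vectors by spanning the cones one after another. Directly after spanning $E_{\sigma_\mu}$, choose an anchor $g\in G_{\sigma_\mu}$ with $B(g,g)<s$. It is independent of the earlier vectors, which have $t=0$.

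Put $b_{vv'}=|B(g_v,g_{v'})|$. Taking absolute values only increases the form on $z\ge0$, so $W_k(s)$ is at least a positive multiple of $w_{k-\bar k}(s)$.

Let $I_i$ index the vectors chosen to span $E_{\sigma_i}$. The $\dim F_{\sigma_i}+2$ vectors chosen to span $G_{\sigma_i}$ include these vectors and $g$, and their indices lie outside $N(I_i)$. Thus $I_i$ is admissible and $\delta(I_i)\ge d_{\sigma_i}-n=\gamma$. Since $I_0\subsetneq\dots\subsetneq I_\mu$, Lemma 4 bounds $W_k(s)$ below by a positive multiple of $k^\gamma(\log k)^\mu$. This proves a).

The integral in b) equals $\int_0^\infty W_k(s)\exp(-s)\,ds$. The pair $(\gamma(s),\mu(s))$ is lexicographically nondecreasing in $s$, and equals $(\gamma(\infty),\mu(\infty))$ once $s$ exceeds every $s_\sigma$. Divide by $k^{\gamma(\infty)}(\log k)^{\mu(\infty)}$ and apply a). The integrand is dominated by means of (8) for $s\ge1$, and by monotonicity in $s$ for $s<1$. This proves b).

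For c), return to the chain (7). The cone $G_{\sigma_\mu}$ contains $E_{\sigma_\mu}$ and an anchor, so $\dim F_{\sigma_\mu}\ge\dim D_{\sigma_\mu}$. Also $\dim D_{\sigma_0}\ge\gamma$, because $\dim F_{\sigma_0}\le n$. Hence

$$n+\gamma\ \ge\ 2\dim D_{\sigma_\mu}\ \ge\ 2\dim D_{\sigma_0}+2\mu\ \ge\ 2\max(\gamma,0)+2\mu ,$$

which is the stated inequality.

Conversely, given such a pair, take on the orthant the form

$$\sum_{i=1}^{\mu}x_{2i-1}x_{2i}+\sum_{i=2\mu+1}^{n-|\gamma|}x_i^2 .$$

If $\gamma\ge0$, let this be $\mathcal Q$, so that $V_k=0$. If $\gamma<0$, add to it

$$(ex)\sum_{n-|\gamma|<i<n}x_i-(ex)^2,$$

so that $V_k=-k^2$, and use the slack $k-ex$ as a coordinate in place of $x_n$.

In both cases $h$ is a sum of at most $n$ nonnegative terms. We bound $W_k(s)$ above by requiring each term to be less than $s$ and each coordinate to be at most $k$. We bound it below by using $s/n$ and $k/(2n)$ instead. In either bound a product $x_{2i-1}x_{2i}$ contributes a factor of order $\log k$, and a square contributes a constant. Each of the last $|\gamma|$ coordinates contributes a factor of order $k$ if $\gamma>0$, and of order $1/k$ if $\gamma<0$. $\boxtimes$

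The same proof gives the exponents in Laplace's method for any quadratic on a polytope, with no second order or strict complementarity assumption.

<u>Corollary</u>: Let $f$ be a quadratic with minimum $0$ on an $n$-dimensional polytope $\Delta\subset\mathbb R^n$. For each relatively open face $\sigma$ containing a minimizer, let $D_\sigma$ be the set of minimizers in $\sigma$. Let $F_\sigma$ be the cone of feasible directions orthogonal to $\nabla f$ at any one of them. Let $d$ be the maximum of $\dim D_\sigma+\dim F_\sigma$, and let $\sigma_0\prec\dots\prec\sigma_\mu$ be a longest chain of faces attaining it. Then for some $c>0$

$$\int_\Delta\exp(-\beta f(x))\,dx\sim c\,\beta^{\,d/2-n}(\log\beta)^\mu\qquad(\beta\to\infty).$$

<u>Proof</u>: The data $P_k=k\Delta$ and $h(x,k)=k^2f(x/k)$ satisfy (4), and they yield the stated $D_\sigma$ and $F_\sigma$. Apply part b) to $\int_{P_k}\exp(-h)$ with $k=\sqrt\beta$, and divide by $k^n$. $\boxtimes$

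We return to $(2,k)$. The exponents are computed by the following finite procedure.

1. Obtain $(C_1,C_2,C_3)$ from [1].
2. For each of the at most $2^{m+n+1}$ faces $\sigma$, form the set of $T\in\sigma$ with $QT$ orthogonal to $\sigma-\sigma$. If this set is nonempty, test one member for $T\cdot QT=C_1$. By the proof of Lemma 1, the set is $D_\sigma$ if the test succeeds. Otherwise $D_\sigma$ is empty.
3. Find the polyhedra $F_\sigma$, the numbers $d_\sigma$ and the relation $\prec$ by linear programming.
4. Find each $s_\sigma$ by applying [1] to $\mathcal Q$ on $F_\sigma$, writing $S$ as a difference of nonnegative vectors.

The exponents can change only when $s$ passes one of the $s_\sigma$. For example, $\mathcal Q=x_1+x_2-x_1x_2$ on $\{x\ge0,\ x_2\le1\}$ has $W_k(s)$ bounded for $s\le1$, while $W_k(s)\sim(s-1)\log k$ for $s>1$.

These thresholds are already present in [1]. That procedure examines each complementarity pattern $\alpha$ that admits Kuhn-Tucker points of $(2,k)$ for arbitrarily large $k$. It finds their least objective value, eventually $C_1^\alpha k^2+C_2^\alpha k+C_3^\alpha$, and keeps only the lexicographically least triple. The thresholds come from the triples that tie with it in the first two places.

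<u>Lemma 5</u>: For each $\sigma\in\Sigma$ there is such a pattern $\alpha$ with $(C_1^\alpha,C_2^\alpha,C_3^\alpha)=(C_1,C_2,C_3+s_\sigma)$.

<u>Proof</u>: A quadratic bounded below on a polyhedron attains its infimum [13]. Let $S$ minimize $\mathcal Q$ on $F_\sigma$, and let $T\in D_\sigma$. For large $k$, the cone of feasible directions of $P_k$ at $S+kT$ is that of $P_\sigma$ at $S$.

Each of its finitely many generators $y$ has $y\cdot QT\ge0$. If equality holds, then $y$ is feasible for $F_\sigma$, and so $y\cdot\nabla\mathcal Q(S)\ge0$. Hence $y\cdot\nabla\mathcal Q(S+kT)\ge0$ for large $k$. Thus $S+kT$ is a Kuhn-Tucker point, and its value is $V_k+s_\sigma$.

Some pattern $\alpha$ serves for infinitely many integers $k$. If $x$ and $x'$ are Kuhn-Tucker points with the same pattern, then $x'-x$ is orthogonal to both $\nabla\mathcal Q(x)$ and $\nabla\mathcal Q(x')$, so $\mathcal Q(x)=\mathcal Q(x')$. The two polynomials in $k$ therefore agree infinitely often. $\boxtimes$

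Now we remove the truncation. For a number $\omega$ let $X=\{x\in P:\mathcal Q(x)<\omega\}$. Let $H_\omega$ be the set of pairs $(S,T)$ with $T\ne0$ and $S+kT\in X$ for all $k\ge0$. The union $H_\infty$ of these sets describes the half-lines of $P$ on which $\mathcal Q$ is bounded above.

<u>Theorem 2</u>: Let $P$ be any polyhedron in $\mathbb R^n$ with an interior point.

a) $X$ has finite volume if and only if $\dim H_\omega<n$.

b) $\int_P\exp(-\mathcal Q(x))\,dx$ is finite if and only if $\dim H_\infty<n$.

<u>Proof</u>: We treat b) as the case $\omega=\infty$. Define $H'$ like $H_\omega$, but impose the condition only for large $k$. It is the union of the images of $H_\omega$ under the maps $(S,T)\mapsto(S-iT,T)$, $i=0,1,\dots$, so $\dim H'=\dim H_\omega$.

The polyhedron $P$ is the union of its $n$-dimensional intersections with the closed orthants, and a half-line in $P$ eventually stays in one of them. After reflecting coordinates, we may therefore assume that $P$ is as in (1).

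Suppose $V=-\infty$. Then $T^*$ is a nonzero recession direction of $P$ with $T^*\cdot QT^*\le0$. A point $S$ far out on the optimal ray satisfies $\mathcal Q(S)<\omega$ and $T^*\cdot\nabla\mathcal Q(S)<0$. These inequalities persist on a small ball inside $P$, and $\mathcal Q$ decreases in the direction $T^*$ from every point of that ball. So the volume and the integral are infinite, and $\dim H_\omega\ge n$.

Suppose $V$ is finite, so that $V_k=V$ for large $k$. If $\omega\le V$, then $X$ and $H_\omega$ are empty. Otherwise put $s=\omega-V$. The vertex $o=\{0\}$ of $\Delta$ has $F_o=P$, $d_o=n$ and $s_o=0$. Hence $\gamma(s)\ge0$. By Theorem 1 and monotone convergence, finiteness is equivalent to $\gamma(s)=\mu(s)=0$.

The set $H'$ is invariant under positive scaling of $T$, and

$$H'\cap\{eT<1\}\ \subset\ R(s)\cap\{T\ne0\}\ \subset\ H' .$$

These three sets thus have the same dimension, and we compare it with (6).

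- If $\dim H'<n$, then $o$ is the only face of $\Sigma(s)$ with $d_\sigma\ge n$. So $\gamma(s)=\mu(s)=0$.
- If $\dim H'>n$, then $\gamma(s)>0$.
- If $\dim H'=n$, then $\gamma(s)=0$, and some $\tau\ne o$ in $\Sigma(s)$ on which $eT<1$ has $d_\tau=n$. The set $D_\tau$ is closed under multiplication by numbers in $(0,1)$. So $o\prec\tau$ and $\mu(s)\ge1$. $\boxtimes$

A single line accounts for two dimensions of $H_\omega$. So in the plane $X$ has finite area exactly when it contains no half-line. In $\mathbb R^3$ it has finite volume exactly when its half-lines lie on finitely many lines, as happens for $x_1x_2+x_2x_3+x_3x_1<1$ on the orthant.

A borderline case is Horn's copositive form $(ex)^2-4\sum x_ix_{i+1}$ on the orthant of $\mathbb R^5$, with indices modulo 5. Its zeros are the cyclic shifts of $T=(u,u+v,v,0,0)$ with $u,v\ge0$, and there $QT=(0,0,0,2u,2v)$. The maximum $d_\sigma=5$ is attained along chains on which $(\dim D_\sigma,\dim F_\sigma)$ takes the values $(0,5)$, $(1,4)$, $(2,3)$. The truncated volume and integral therefore grow like $(\log k)^2$.

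The restriction to one inequality of degree two is needed. In the strip $\{x\ge0,\ x_2\le1\}$, the sets $x_1^2x_2<1$, $\ x_1x_2<1$ and $x_1x_2^2<1$ contain the same half-lines. Yet their truncated areas have orders $1$, $\log k$ and $\sqrt k$. The set $1<x_1x_2<2$ has infinite area and contains no half-line.

Finally, the test of Theorem 2 remains hard even when boundedness below is evident.

<u>Theorem 3</u>: For rational $\omega$ and rational data in (1), with $P$ having an interior point, it is coNP-complete to decide whether $X$ has finite volume. The same holds for integrability of $\exp(-\mathcal Q)$ over $P$. Both problems remain so when $P$ is the orthant and $\mathcal Q$ is given as a sum of squares of linear forms and products of two variables.

<u>Proof</u>: We use two results of Vavasis [14] on a rational quadratic over a rational polyhedron. A finite minimum is attained at a rational point of polynomial size. Deciding whether some feasible value is at most a given rational is in NP. Together they give a polynomial certificate for $V=-\infty$.

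To certify that the volume or integral is infinite, supply either that certificate or a face $\tau\ne o$ and a rational point $S$. In the second case the verifier computes $D_\tau$ and $F_\tau$ by linear programming, as though $C_1=C_2=0$. It checks that they are nonempty, that $d_\tau\ge n$, that $S\in F_\tau$, and that $\mathcal Q(S)<\omega$, with $\omega=\infty$ for the integral.

If $V$ is finite, the proof of Theorem 2 shows that such a pair exists exactly when the answer is "infinite". A minimizer on $F_\tau$ then provides an $S$ of polynomial size. If $V=-\infty$, the answer is "infinite" in any case. So both finiteness problems are in coNP.

For hardness we reduce from subset sum, as Murty and Kabadi [15] did for copositivity. Given positive integers $a_0,\dots,a_N$, take nonnegative variables $x,x',x''\in\mathbb R^N$, so that $n=3N$. With $y=\sum_i x_i''$ and $\omega=1$, put

$$\mathcal Q=\Big(\sum_{i=1}^Na_ix_i-a_0y\Big)^2+\sum_{i=1}^N(x_i+x_i'-y)^2+\sum_{i=1}^Nx_ix_i' .$$

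A zero other than the origin has $y>0$, and $x/y$ is then the indicator of a subset of $a_1,\dots,a_N$ with sum $a_0$. If no such subset exists, $\mathcal Q$ is strictly copositive, and the volume and integral are finite.

If one exists, it gives an $N$-dimensional cone of zeros $T$, parametrized by $x''$. The gradients at these zeros are supported on the same $N$ coordinates, one from each pair $x_i,x_i'$. So $\mathcal Q(S+kT)=\mathcal Q(S)$ for every $S$ in the $2N$-dimensional face of the orthant on which those coordinates vanish. Hence $\dim H_1\ge3N=n$, and by Theorem 2 the volume and integral are infinite. $\boxtimes$

---

[1] B. C. Eaves, *A finite procedure for determining if a quadratic form is bounded below on a closed polyhedral convex set*, Technical Report, Department of Operations Research, Stanford University, 1977.

[2] G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.* 44 (2000).

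[3] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. II, Birkhäuser, 1988.

[4] C.-R. Hwang, Laplace's method revisited: weak convergence of probability measures, *Ann. Probab.* 8 (1980).

[5] D. Kosta and D. Windisch, Classification of real hyperplane singularities by real log canonical thresholds, arXiv:2411.13392.

[6] S. Yu, M. Drton and A. Shojaie, Generalized score matching for non-negative data, *J. Mach. Learn. Res.* 20 (2019).

[7] B. Sturmfels and M. L. Telek, Copositive geometry of Feynman integrals, arXiv:2504.01628.

[8] M. Levine, D. Richards and J. Su, Non-steepness and maximum likelihood estimation properties of the truncated multivariate normal distributions, arXiv:2303.10287.

[9] K. Kozhasov and J. B. Lasserre, Non-negative forms, volumes of sublevel sets, complete monotonicity and moment matrices, arXiv:2206.05170.

[10] S. Bundfuss and M. Dür, Algorithmic copositivity detection by simplicial partition, *Linear Algebra Appl.* 428 (2008).

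[11] C.-Q. Zhang, Finding critical independent sets and critical vertex subsets are polynomial problems, *SIAM J. Discrete Math.* 3 (1990).

[12] K. Hepp, Proof of the Bogoliubov-Parasiuk theorem on renormalization, *Comm. Math. Phys.* 2 (1966).

[13] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3 (1956).

[14] S. A. Vavasis, Quadratic programming is in NP, *Inform. Process. Lett.* 36 (1990).

[15] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Programming* 39 (1987).
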